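\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal rate of the Lagrange multiplier approach]
{The optimal convergence rate of the\\ Lagrange multiplier approach with adaptive time steps\\ for convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lagrange multiplier approach discretizes a gradient flow so that the energy decreases at every step.
Applied to a smooth convex function, it becomes a steepest descent method whose known rate is $O(1/k)$.
We determine how far this rate can be improved by controlling the time step.
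We construct a deterministic rule that keeps the multiplier as close to $1$ as desired and converges at the rate $O(k^{-p})$, where
$p=2\log_2(1+\sqrt2)/(1+\log_2(1+\sqrt2))=1.1195\ldots$
We then prove that $p$ is optimal among all deterministic rules that keep the multiplier away from zero and read the objective with a fixed relative accuracy, however fine.
These rules may have unlimited memory and inspect the whole search ray.
Equivalently, $p$ is the optimal exponent of such line searches under the Armijo condition.
In addition, we show that randomization yields a strictly larger exponent, and that no step sizes satisfying this condition yield an exponent above $4/3$.
\end{abstract}

\maketitle

\section{Introduction}

We study dissipative discretizations of the gradient flow
\[
 \dot x=-\nabla f(x),\qquad x(0)=x_0,
\]
where $f:\RR^n\to\RR$ is convex, is $L$-smooth (its gradient is $L$-Lipschitz), and has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$.
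We write $f^\star=f(x^\star)$.

The Lagrange multiplier approach of Cheng, Liu, and Shen~\cite{CLS} enforces the dissipation law through one scalar equation per step; see~\cite{OS,CSW} for its solvability.
Onuma and Sato~\cite{OS} observed that its simplest form is a new step size criterion for the steepest descent method.
They proved the rate $O(1/k)$, which discrete gradient methods also have~\cite{ERRS}, and proposed a rule that adapts the time step to the observed multiplier.
In their experiments, the resulting method behaved much like the Armijo rule~\cite{A}.
This leads to the following question: can the time step be controlled so as to gain more than a constant factor, and what is the best rate compatible with the dissipation law?

Much is known when dissipation is not required.
The silver schedule of Altschuler and Parrilo~\cite{AP} attains the exponent $1/\alpha_0=1.2715\ldots$ at selected iterations, where
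\[
 \alpha_0:=\frac1{\log_2(1+\sqrt2)}.
\]
Zhang, Lee, Du, and Chen~\cite{ZLDC} attained the exponent
\[
 p:=\frac2{1+\alpha_0}=1.1195\ldots
\]
at every iteration.
Following~\cite{TFZH,MC,JCY}, Ye and Liu~\cite{YL} proved that both exponents are optimal for predetermined schedules (see also~\cite{JH}).
Adaptive and random steps can exceed the silver exponent~\cite{Ad,Ra}.

These results do not answer our question.
The accelerated schedules contain steps that may increase $f$.
Indeed, a predetermined schedule that is dissipative for every $f$ has no step above $2/L$, and so it cannot accelerate.
On the other hand, the lower bounds choose $f$ after seeing the steps, whereas a line search chooses its steps after seeing $f$.

In this paper, we obtain the following results.
\begin{enumerate}
\item A deterministic rule, using one gradient and at most one dissipation test per iteration, satisfies
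$f(x_k)-f^\star=O(LR^2k^{-p})$ (Theorem~\ref{thm:upper}).
\item No deterministic rule with sufficient decrease has a larger exponent if its information has a fixed relative accuracy (Theorem~\ref{thm:lower}).
The rule in (1) belongs to this class, so the optimal exponent is exactly $p$.
\item A randomized rule with the same information has the exponent $1.121>p$ (Theorem~\ref{thm:random}).
\item Even with complete knowledge of $f$, steps with sufficient decrease cannot exceed the exponent $4/3$ (Theorem~\ref{thm:all}).
\end{enumerate}

The upper bounds build on the concatenation of schedules in~\cite{ZJ,GSW} and on the growing blocks of~\cite{ZLDC}.
Our contribution is to replace a rejected step by a smaller schedule of the same length, and to pay for it from the slack in a Lyapunov inequality.
The lower bound uses the checkpoint method of~\cite{MC,JCY} and the bent trajectories of~\cite{YL}; we prove the forms that we need.
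The new idea there is to let an instability grow below the accuracy of the rule, and then to convert it into a barrier that forces short steps.
This is done at all scales simultaneously.

Section~\ref{sec:pre} defines the scheme and the class of rules.
The method and its rates are given in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}.
We close with some remarks in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

\subsection{Lagrange multiplier approach and step size rules}

Put $g_k=\nabla f(x_k)$ and $G_k=\|g_k\|^2$.
All methods stop if $g_k=0$.
With a variable time step, the scheme of~\cite{OS} reads
\begin{equation}\label{eq:LM}
 \frac{x_{k+1}-x_k}{h_k}=-\eta_kg_k,\qquad
 f(x_{k+1})-f(x_k)=\eta_k\ip{g_k}{x_{k+1}-x_k}.
\end{equation}
In terms of $s_k=h_k\eta_k$, a nontrivial solution satisfies
\[
 x_{k+1}=x_k-s_kg_k,\qquad \eta_k=\frac{f(x_k)-f(x_{k+1})}{s_kG_k}.
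\]
Conversely, every gradient step that decreases $f$ solves~\eqref{eq:LM} with this $\eta_k$ and with $h_k=s_k/\eta_k$.
We may therefore describe a time step control by its steps $s_k>0$.
We write $t_k=\sum_{i<k}s_i$.

Convexity gives $\eta_k\le1$, and the exact flow has the multiplier $1$.
We require $\eta_k\ge\eta^*$ for a constant $\eta^*\in(0,1)$, that is,
\begin{equation}\label{eq:D}
 f(x_{k+1})-f(x_k)\le-\eta^*s_kG_k .
\end{equation}
This is the Armijo condition.

\begin{definition}\label{def:rule}
Fix $\varepsilon\in(0,1)$, and let $\phi_k(s)=\ip{\nabla f(x_k-sg_k)}{g_k}$.
A \emph{report} at $x_k$ consists of a vector $\hat g_k$ and a continuous function $\hat\phi_k$ such that
\[
 \|\hat g_k-g_k\|\le\varepsilon\|g_k\|,\qquad
 |\hat\phi_k(s)-\phi_k(s)|\le\varepsilon G_k\quad(s\ge0).
\]
A \emph{deterministic rule} is an arbitrary map from the reports at $x_0,\dots,x_k$ to $s_k$.
It may depend on $L$, $R$, $n$, and the total number of iterations.
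A \emph{randomized rule} may also toss coins; reports may depend on past tosses only.
A rule is \emph{admissible} if~\eqref{eq:D} holds for every $f$ as above and all reports.
\end{definition}

Since $\phi_k(0)=G_k$ and $\int_0^s\phi_k=f(x_k)-f(x_k-sg_k)$, a report gives the multiplier of every trial step up to a small error.
The Armijo, Goldstein, and Wolfe tests, as well as the test of~\cite{OS}, can be evaluated from it to that accuracy.
Any number of trials and any use of earlier iterations are allowed.

\subsection{Consequences of the dissipation law}

\begin{lemma}\label{lem:D}
Suppose that~\eqref{eq:D} holds at every step.
\begin{enumerate}
\item[(i)] For $i\le k$, we have $s_kG_k\le(t_{k+1}-t_i)G_i/(\eta^*)^2$.
\item[(ii)] If $\eta^*\ge1/2$, then $\|x_k-x^\star\|$ is nonincreasing.
\item[(iii)] Let $f=f_1+f_2$ with $f_1,f_2$ convex and differentiable.
If $f_1(x_k)=0$ and $\nabla f_1(x_k)=0$, then $f_1(x_{k+1})\le s_kG_k$.
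\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=\sum_{l=i}^ks_lG_l$.
Convexity and the Cauchy--Schwarz inequality give
\[
 \eta^*E\le f(x_i)-f(x_{k+1})\le\sqrt{G_i}\sum_{l=i}^ks_l\sqrt{G_l}\le\sqrt{G_i(t_{k+1}-t_i)E},
\]
which implies (i).
For (ii), use $s_kG_k\le2(f(x_k)-f^\star)\le2\ip{g_k}{x_k-x^\star}$.
For (iii), combine $f_2(x_{k+1})\ge f(x_k)-s_kG_k$ with $f(x_{k+1})\le f(x_k)$.
\end{proof}

\section{An accelerated Lagrange multiplier method}\label{sec:upper}

In this section, we first describe the method.
We then introduce a Lyapunov quantity (Lemma~\ref{lem:join}), show that a rejection increases it (Lemma~\ref{lem:reject}), and use this to count iterations (Lemmas~\ref{lem:block} and~\ref{lem:epoch}).

\subsection{The algorithm}

Let $\eta^*\in[1/2,1)$, $\omega=(1-\eta^*)/4$, and $\varepsilon\le\omega/2$.
Smaller values of $\eta^*$ are covered by $\eta^*=1/2$.
We replace $f$ by $(\omega^2/L)f$, so that $f$ is $\omega^2$-smooth, and in particular $1$-smooth.
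In this section, $C$ denotes constants depending only on $\eta^*$.

A step $s$ \emph{passes the test} at $x_k$ if
\[
 \int_0^s\hat\phi_k\ge(1-2\omega)s\hat\phi_k(0).
\]
A step that passes has multiplier at least $1-3\omega$, and one that fails has multiplier less than $1-\omega$.
By smoothness, the multiplier of any step $s$ is at least $1-\omega^2s/2$.

Put $r=\sqrt2-1$, so that $2r+r^2=1$.
Algorithm~\ref{alg} has two versions:
\[
 (\xi,q,\alpha)=(0,\,0,\,\alpha_0)\quad\text{or}\quad(\xi,q,\alpha)=(0.006,\ 0.1,\ 0.784).
\]
The first is deterministic.
The number $\alpha$ is used only in the analysis.

\begin{algorithm}[ht]
\caption{Recursive step rejection}\label{alg}
\begin{algorithmic}
\Procedure{Block}{$\tau$}\Comment{$\tau\ge4$; the steps add up to $\tau-1$}
\If{$\tau<400$}
 \State take $\lfloor\tau\rfloor-1$ equal steps with sum $\tau-1$; \textbf{return}
\EndIf
\State \Call{Block}{$(r-\xi)\tau$}; $b\gets(r^2+\xi)\tau$
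\State with probability $q$: \{step $1$; \Call{Block}{$2\xi\tau$}; $b\gets(r^2-\xi)\tau$\}
\If{$1+b$ passes the test}
 \State step $1+b$
\Else
 \State step $1$; \Call{Block}{$b$}; step $1$\Comment{replacement block}
\EndIf
\State \Call{Block}{$r\tau$}
\EndProcedure
\Statex
\State An \emph{epoch} runs \textsc{Block}$(4)$, step $1$, \textsc{Block}$(8)$, step $1$, \textsc{Block}$(12)$, and so on.
\State Start a new epoch at the first iterate at which $\hat\phi_k(0)$ is at most half of its value at the start of the current epoch.
\end{algorithmic}
\end{algorithm}

Untested steps are at most $4/3$.
Hence both versions are admissible, and their iterates solve~\eqref{eq:LM} with $\eta_k\in[\eta^*,1]$.

\subsection{A discrete Lyapunov quantity}

For $u\in\RR^n$, put $g_u=\nabla f(u)$, $y_u=u-g_u$, and $F_u=f(u)-\frac12\|g_u\|^2$.
The standard inequalities for $1$-smooth convex functions~\cite[Theorem~2.1.5]{N} become
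\begin{equation}\label{eq:F}
 F_u\ge F_x+\ip{g_x}{y_u-y_x},\qquad f(z)\le F_u+\tfrac12\|z-y_u\|^2 .
\end{equation}
In particular, $F_u\ge f^\star$.

A \emph{path} is a finite sequence of points joined by gradient steps of size at least $1$.
Its \emph{length} is $1$ plus the sum of its steps.
For a path $B$ of length $\tau$ from $z$ to $x'$, define
\begin{align*}
 Z(B)&=\inf_u\Bigl\{\tfrac12\|z-y_u\|^2-\tfrac12\|y_{x'}-y_u\|^2-\tau(F_{x'}-F_u)\Bigr\},\\
 S(B)&=Z(B)-\tfrac12\tau^2\|g_{x'}\|^2 .
\end{align*}
Thus $S(B)$ is the slack in a discrete version of the decrease of $t(f-f^\star)+\frac12t^2\|\nabla f\|^2+\frac12\|x-x^\star\|^2$ along the flow.
A single point has $S=0$ by~\eqref{eq:F}.
Taking $u$ to be a minimizer gives
\begin{equation}\label{eq:Sbound}
 S(B)\le\tfrac12\operatorname{dist}(z,\operatorname{argmin}f)^2 .
\end{equation}

Let $P$ be a path of length $A$ ending at $x$, and write $g=g_x$, $y=y_x$.
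For $\delta\ge0$, put
\[
 D(u)=F_u-F_x-\ip g{y_u-y}\ge0,\qquad
 \Delta_\delta(u)=\tfrac12\|y_u-y+\delta g\|^2+\delta D(u).
\]
Let $B$ be a path of length $\tau$ from $x-(1+b)g$ to $x'$, where $b\ge0$.
The joined path $PB$ has length $A'=A+b+\tau$.
Define
\[
 w=(A'/\tau)^2,\qquad \Xi=S(PB)-S(P)-wS(B).
\]
Part (i) below is a quantitative form of the concatenation rule of~\cite{ZJ,GSW}.

\begin{lemma}\label{lem:join}
\begin{enumerate}
\item[(i)] If $bA'\le A\tau$, then $\Xi\ge0$.
\item[(ii)] If $b=0$, then $\Xi\ge(A/\tau)^2\Delta_\tau(x')$.
\item[(iii)] If $0<\delta\le b$ and $\theta:=\frac{\tau A'}{(A'+\tau)(\tau+b-\delta)}>\frac12$, then, for every $u$,
\[
 \Xi\ge-(w-1)\max\Bigl\{\frac{\theta^2}{2\theta-1},\frac{\theta\tau}\delta\Bigr\}\Delta_\delta(u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:F}, $\frac12\|y-y_u\|^2-\frac12\|y-bg-y_u\|^2\ge b(F_x-F_u)-\frac12b^2\|g\|^2$.
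Therefore,
\[
 Z(PB)\ge Z(P)+Z(B)+(A+b)(F_x-F_{x'})-\tfrac12b^2\|g\|^2 .
\]
This also shows inductively that $Z$ is finite.
Put
\[
 e=y-y_{x'}-(b+\tau)g,\qquad \bar Z=Z(B)-\tfrac12\tau^2\|g\|^2,\qquad \beta=\frac{A+b}{w-1}=\frac{\tau^2}{A'+\tau}.
\]
Substitute $F_x-F_{x'}=(b+\tau)\|g\|^2+\ip ge-D(x')$ and $\frac12\tau^2\|g_{x'}\|^2=Z(B)-S(B)$.
The terms in $\|g\|^2$ cancel, and we obtain
\[
 \Xi\ge(w-1)\bigl(\beta\ip ge-\beta D(x')-\bar Z\bigr).
\]
Let $0\le\delta\le b$ and $e_u=y_u-y+\delta g$.
Testing the infimum in $Z(B)$ at $x'$ and at $u$ gives
\begin{align*}
 \bar Z&\le\tau\ip ge+\tfrac12\|e\|^2,\\
 \bar Z&\le-\tfrac12\|e\|^2-(b-\delta)\ip ge-\ip{e_u}e+\tau\bigl(D(u)-D(x')\bigr).
\end{align*}
Combine these with the weights $1-\theta$ and $\theta$, where $\theta\in(0,1)$ is given by the formula in (iii).
Since $\tau-\theta(\tau+b-\delta)=\beta$, we get
\begin{equation}\label{eq:join}
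 \frac{\Xi}{w-1}\ge(\theta-\tfrac12)\|e\|^2+\theta\ip{e_u}e-\theta\tau D(u)+(\theta\tau-\beta)D(x').
\end{equation}
Here $\theta\tau\ge\beta$, because $A'\ge\tau+b-\delta$.

For (i) and (ii), take $\delta=0$ and $u=x$, so that $e_u=0$ and $D(u)=0$.
Then $\theta\ge1/2$ is equivalent to $bA'\le A\tau$, which proves (i).
If $b=0$, then $(w-1)(2\theta-1)=(A/\tau)^2$ and $(w-1)(\theta\tau-\beta)=A^2/\tau$, which proves (ii).
Minimizing~\eqref{eq:join} over $e$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:reject}
If $b\ge1$ and $s=1+b$ fails the test at $x$, then $\Delta_b(u)\ge\omega b\|g\|^2/4$ for every $u$.
\end{lemma}

\begin{proof}
With $e_u=y_u-y+bg$, the second inequality in~\eqref{eq:F} gives
\[
 f(x-sg)\le F_x-b\|g\|^2+\ip g{e_u}+D(u)+\tfrac12\|e_u\|^2\le f(x)-b\|g\|^2+2\Delta_b(u).
\]
The left side exceeds $f(x)-(1-\omega)s\|g\|^2$, so $2\Delta_b(u)\ge(\omega s-1)\|g\|^2$.
Failure also implies $1-\omega^2s/2<1-\omega$, that is, $\omega s>2$.
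The claim follows.
\end{proof}

\subsection{The number of iterations}

Fix $G>0$.
Let $\#B$ be the number of points of $B$ that precede its first point with $\|\nabla f\|^2<G$; all points count if there is no such point.
Put $\zeta=(3\alpha+1)/2\ge5/3$.

\begin{lemma}\label{lem:block}
Let $B$ be produced by \textsc{Block}$(\tau)$ from any point, without interruption.
Then $\EE S(B)\ge0$, and, with $C_1=40\sqrt{20/\omega}$,
\begin{equation}\label{eq:block}
 \EE\,\#B\le4\tau^\alpha+C_1\frac{\tau^\zeta}\lambda+\frac{\lambda^2}{\tau^2G}\,\EE S(B)\qquad(\lambda>0).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:block} as $\lambda\to\infty$.
If $\tau<400$, then $B$ is obtained by appending single points with $b\le1/3$.
Lemma~\ref{lem:join}(i) gives $S(B)\ge0$, and $\#B\le\tau\le4\tau^\alpha$.

For $\tau\ge400$, we use induction.
Let $B_i$ be the blocks called directly by $B$.
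Let $\ell_i\tau$ be the length of $B_i$, and $a_i\tau$ the length of the initial part of $B$ that ends with $B_i$.
Let $\chi$ indicate that the test made by $B$ itself fails at a point with $\|g\|^2\ge G$.
We claim that
\begin{equation}\label{eq:tree}
 \EE S(B)\ge\EE\sum_i(a_i/\ell_i)^2S(B_i)+\frac\omega5\tau G\,\EE\chi .
\end{equation}
To see this, append the $B_i$ one at a time and add the resulting values of $\Xi$.
For the replacement block, Lemmas~\ref{lem:join}(ii) and~\ref{lem:reject} give
\[
 \Xi\ge\frac{\omega(r-\xi)^2}{4(r^2+\xi)}\tau\|g\|^2\ge\frac\omega5\tau\|g\|^2 .
\]
For the last block, Lemma~\ref{lem:join}(i) gives $\Xi\ge0$ if the preceding step is $1$ or $1+(r^2-\xi)\tau$.
This proves~\eqref{eq:tree} in the deterministic version.

Two cases remain in the randomized version.
Condition on the first block, define $\Delta=\Delta_{2\xi\tau}$ at its endpoint, and put $\Delta_*=\inf_u\Delta(u)$.
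With probability $0.1$, the block of length $2\xi\tau$ is appended.
By Lemma~\ref{lem:join}(ii), it contributes at least $((r-\xi)/(2\xi))^2\Delta_*\ge1150\Delta_*$.
With probability at most $0.9$, the step $1+(r^2+\xi)\tau$ is taken.
Then Lemma~\ref{lem:join}(iii) applies with $\delta=2\xi\tau$, $w-1=2/r$, and $\theta=r/(2r-\sqrt2\xi)$.
It gives $\Xi\ge-(\sqrt2\theta/\xi)\Delta_*\ge-120\Delta_*$.
The expected sum of these two contributions is nonnegative, which proves~\eqref{eq:tree}.

Next, we have
\[
 (r-\xi)^\alpha+q(2\xi)^\alpha+r^\alpha\le1 .
\]
Indeed, the terms are $1/2$, $0$, $1/2$ in the deterministic version, and are below $0.4954$, $0.0032$, $0.5011$ in the randomized one.
In both versions,
\[
 \sum_i\frac{\ell_i^\zeta}{a_i}\le r^{2/3}+\frac{(2\xi)^{5/3}}r+\frac{(r^2+\xi)^{5/3}}{1-r}+r^{5/3}<0.9,
\]
since the four terms are below $0.556$, $0.002$, $0.096$, $0.231$.

Apply the induction hypothesis to $B_i$, conditionally on the past, with $\lambda a_i$ in place of $\lambda$.
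The replacement block contributes to $\#B$ only if $\chi=1$, and otherwise we use only that its expected slack is nonnegative.
With~\eqref{eq:tree}, this gives
\[
 \EE\,\#B\le4\tau^\alpha+0.9C_1\frac{\tau^\zeta}\lambda+\frac{\lambda^2}{\tau^2G}\EE S(B)
 +\Bigl(4\tau^\alpha-\frac{\omega\lambda^2}{5\tau}\Bigr)\EE\chi .
\]
If the last bracket is positive, then $\lambda^2<20\tau^{1+\alpha}/\omega$, and so $4\tau^\alpha\le0.1C_1\tau^\zeta/\lambda$.
This proves~\eqref{eq:block}.
\end{proof}

\begin{lemma}\label{lem:epoch}
Consider an epoch that starts at a point with gradient $g\ne0$ and distance $d$ from $\operatorname{argmin}f$.
Its expected number of steps is at most $C(d/\|g\|)^{(1+\alpha)/2}$, and it ends with $\|\nabla f\|^2\le\frac23\|g\|^2$.
\end{lemma}

\begin{proof}
Since $\varepsilon\le1/16$, the restart criterion gives the last claim.
It also shows that every step of the epoch starts at a point with $\|\nabla f\|^2\ge G:=\|g\|^2/3$.

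Let $B_i$ be the $i$th block, and for the analysis continue the blocks beyond the restart.
The path $B_1\cdots B_i$ has length $A_i=2i(i+1)$.
Put $j=\lceil2\sqrt{d/\|g\|}\,\rceil$, and note that $d\ge\|g\|$.
The epoch ends within $B_1\cdots B_j$, since otherwise~\eqref{eq:D} would lower $f$ by at least $j^2G>d\|g\|$, which is more than the initial gap.
Lemma~\ref{lem:join}(i) and~\eqref{eq:Sbound} give
\[
 \sum_{i\le j}\Bigl(\frac{A_i}{4i}\Bigr)^2S(B_i)\le\frac{d^2}2 .
\]
We use~\eqref{eq:block} with $\lambda=\nu A_i$, and obtain
\[
 \EE\sum_{i\le j}\#B_i\le C\bigl(j^{1+\alpha}+j^{\zeta-1}/\nu+\nu^2j^4\bigr).
\]
For $\nu=j^{(\alpha-3)/2}$, all three terms equal $j^{1+\alpha}$.
\end{proof}

\subsection{Convergence rates}

We return to the original scaling of $f$.

\begin{theorem}\label{thm:upper}
Let $\eta^*\in[1/2,1)$ and $\varepsilon\le(1-\eta^*)/8$.
The deterministic version of Algorithm~\ref{alg} is admissible and satisfies, for every $k\ge1$,
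\[
 f(x_k)-f^\star\le C\frac{LR^2}{k^p},\qquad \min_{i\le k}\|\nabla f(x_i)\|\le C\frac{LR}{k^p}.
\]
If, in addition, $\frac12\|\nabla f\|^2\ge\mu(f-f^\star)$ and $\kappa=L/\mu$, then the same algorithm satisfies
\[
 f(x_k)-f^\star\le2\kappa\exp\Bigl(-\frac k{C\kappa^{1/p}}\Bigr)\bigl(f(x_0)-f^\star\bigr),\qquad \frac1p=0.8932\ldots
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:D}(ii), all iterates lie within $R$ of $x^\star$.
The gradient norms at the starts of the epochs decrease geometrically.
Summing Lemma~\ref{lem:epoch} shows that a point with $\|\nabla f\|\le\delta$ is reached within $C(LR/\delta)^{(1+\alpha)/2}$ steps.
At this point and afterwards, $f-f^\star\le R\delta$.
This proves the first two bounds.

The Polyak--{\L}ojasiewicz inequality implies $d\le\|g\|/\mu$~\cite{KNS}, so each epoch has at most $C\kappa^{1/p}$ steps.
After $j$ epochs, $f-f^\star\le(2/3)^jG_0/(2\mu)\le(2/3)^j\kappa(f(x_0)-f^\star)$.
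\end{proof}

\begin{theorem}\label{thm:random}
For the same $\eta^*$ and $\varepsilon$, the randomized version is admissible.
It reaches $f(x_k)-f^\star\le\delta$ within $C(LR^2/\delta)^{0.892}$ steps in expectation.
Here $1/0.892>1.121>p$.
\end{theorem}

\begin{proof}
Sum the conditional expectations from Lemma~\ref{lem:epoch} as above, with $\alpha=0.784$.
The bound on the geometric series holds for every outcome.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, $\eta^*,\varepsilon\in(0,1)$ are arbitrary.
By scaling, we may choose convenient values of $L$ and $R$.
Our functions are direct sums, that is, sums of functions of disjoint groups of variables, and $x_0=0$.
Given the steps, the summands evolve independently.

We first give a function that limits the largest steps.
We then show that a sequence of steps which advances too quickly amplifies a perturbation (Lemma~\ref{lem:gain}), and that this perturbation can build a barrier (Lemma~\ref{lem:barrier}).
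These facts are combined in Theorem~\ref{thm:lower}.

\subsection{A bound for arbitrary step sizes}

For a large integer $m$, let
\[
 V(z)=\sum_{l=1}^m\Bigl(-z_l+\frac12(z_l-lm)_+^2\Bigr).
\]
This function is convex and $1$-smooth.
Its initial gap is $(1/2+o(1))m^3$, and its minimizer has squared norm $(1/3+o(1))m^5$.
Whenever $t_k\le lm$, the $l$th coordinate of the $k$th iterate equals $t_k$.
Hence any direct sum $f$ containing $V$ satisfies
\begin{equation}\label{eq:slow}
 t_k<m^2/2\quad\Longrightarrow\quad\|\nabla V(x_k)\|^2\ge m/2,\qquad f(x_k)-f^\star\ge m^3/16 .
\end{equation}

\begin{lemma}\label{lem:top}
Let $f$ be such a sum with $f(0)-f^\star\le m^3$, and assume~\eqref{eq:D}.
If $\sqrt{96/\eta^*}\le K\le m$, then the steps with $s_k\ge Km$ and $t_k<m^2/2$ have sum at most $m^2/4$.
\end{lemma}

\begin{proof}
For such a step, at least $K/3$ of the numbers $lm$, $l\le m$, lie in $[t_k,t_k+s_k/2]$.
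Apply Lemma~\ref{lem:D}(iii) to the sum of the corresponding terms $\frac12(z_l-lm)_+^2$.
We get $s_kG_k\ge Ks_k^2/24\ge K^2ms_k/24$.
The claim follows from $\sum_ks_kG_k\le m^3/\eta^*$.
\end{proof}

The next proof combines a bound on the largest steps with a polynomial estimate, as was done for predetermined schedules in~\cite{TFZH}.

\begin{theorem}\label{thm:all}
There is $c_0>0$, depending on $\eta^*$, with the following property.
For every large $N$, there is one function $f$ for which all step sequences satisfying~\eqref{eq:D} have
$f(x_N)-f^\star\ge c_0LR^2N^{-4/3}$.
\end{theorem}

\begin{proof}
Let $K=\sqrt{96/\eta^*}$, $m=\lceil CN^{2/3}\rceil$, and $a=1/(Km)$.
Add to $V$ the summand $\frac12\sum_{i=0}^N\lambda_i(u_i-1)^2$, where the $\lambda_i$ are the extreme points of the Chebyshev polynomial $\mathcal T_N$ transplanted to $[a,1]$.
We may take $L=1$ and $R^2=m^5$, and the initial gap is at most $m^3$.

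Let $P(\lambda)=\prod_{k<N}(1-s_k\lambda)$.
Dissipation gives $\lambda_iP(\lambda_i)^2\le2m^3$, so $|P(\lambda_i)|\le m^3$.
Lagrange interpolation at these points yields
\[
 P(-a)\le m^3\mathcal T_N\Bigl(1+\frac{4a}{1-a}\Bigr)\le m^3e^{3N\sqrt a}.
\]
If $t_N\ge m^2/2$, the steps below $1/a$ have sum at least $m^2/4$ by Lemma~\ref{lem:top}.
Then $\log P(-a)\ge m/(8K)$, which is a contradiction for large $C$ and $N$.
Hence $t_N<m^2/2$, and~\eqref{eq:slow} applies.
\end{proof}

\subsection{Amplification by step sequences}

Fix $c\in(1,2]$, and put
\[
 \gamma=\frac1{\log_2(1+\sqrt{1+c^4})}.
\]
Note that $\gamma\to\alpha_0$ as $c\to1$.
Consider a list $r_0,b_1,r_1,\dots,b_j,r_j$ with $r_i>0$, $b_i\ge0$, and sum $\tau$.
For $I\subset\{1,\dots,j\}$, deleting the entries $b_i$, $i\in I$, cuts the list into pieces with sums $R_0,\dots,R_{|I|}$.
Define
\[
 U(I)=c^{4|I|}\,\frac{R_0\cdots R_{|I|}}{\prod_{i\in I}b_i}\in(0,\infty].
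\]
The list is \emph{stable} if $U(I)\ge U(\emptyset)=\tau$ for all $I$.
The following lemma is a version of the recursive estimates in~\cite{JCY,YL}.

\begin{lemma}\label{lem:stable}
A stable list satisfies $\tau^\gamma\le\sum_ir_i^\gamma$.
\end{lemma}

\begin{proof}
We first show that, for positive $x,b,y$,
\begin{equation}\label{eq:scalar}
 b(x+b+y)=c^4xy\quad\Longrightarrow\quad(x+b+y)^\gamma\le x^\gamma+y^\gamma .
\end{equation}
Normalize $x+b+y=1$.
Then $y=(1-x)/(1+c^4x)$ is an involution with fixed point $x_*=1/(1+\sqrt{1+c^4})$.
The function $\psi(x)=x^\gamma+y^\gamma$ equals $1$ at $0$, $x_*$, and $1$, and $\psi'(x_*)=0$.
The sign of $\psi'$ is that of
\[
 (1-\gamma)\log\frac{1-x}x+(1+\gamma)\log(1+c^4x)-\log(1+c^4).
\]
The derivative of this expression has at most two zeros, so $\psi'$ has at most three.
By Rolle's theorem, exactly one lies in $(0,x_*)$.
Since $\psi$ increases near $0$, we have $\psi\ge1$ on $[0,x_*]$.
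Symmetry gives~\eqref{eq:scalar}.

We now use induction on $j$, the case $j=0$ being trivial.
For fixed $r_i$, the set of stable vectors $(b_i)$ is closed.
It is also bounded: otherwise, along a subsequence, some entries tend to infinity and the others stay bounded, and $U(I)\to0$ for the set $I$ of the former.
We may thus assume that the list maximizes $\tau$.
Call $I$ \emph{tight} if $I\ne\emptyset$ and $U(I)=\tau$.
Every maximizer has a tight set, since otherwise $b_1$ could be increased.

Adding an index $i$ to $I$ multiplies $U$ by $c^4xy/(b_i(x+b_i+y))$, where $x,y$ are the sums of the two new pieces.
This factor is strictly increasing in $x$ and $y$.
Hence, for tight $I$ and $I'$,
\[
 U(I\cup I')\,U(I\cap I')\le U(I)\,U(I'),
\]
with strict inequality if they are disjoint.
By stability, $I\cap I'$ is therefore tight.
So there is a tight set $I_0$ contained in all tight sets.

If $I_0$ contained two indices, we could perturb the two entries, keeping their sum and lowering their product.
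This would give a maximizer without tight sets.
Thus $I_0=\{i\}$.
The sums $x,y$ of the lists on the two sides of $b_i$ satisfy $b_i\tau=c^4xy$.
Both lists are stable, because $U(I\cup\{i\})\ge U(\{i\})$ for all $I$.
The induction hypothesis and~\eqref{eq:scalar} complete the proof.
\end{proof}

Given a scale $\sigma$, a \emph{chain} is a sequence $k_0<\dots<k_d$ with $s_{k_i}\ge\sigma$.
Let $T_i$ be the sum of the steps strictly between $k_{i-1}$ and $k_i$.
The \emph{gain} of the chain is
\[
 \Gamma=\prod_{i=1}^d\frac{s_{k_i}}{c^2(T_i+\sigma)} .
\]
The \emph{$\sigma$-count} of a set of steps is $\sum\min\{s_k/\sigma,1\}$.

\begin{lemma}\label{lem:gain}
Let $c_1=(c^\gamma-1)/(2(c-1)^\gamma)$, and let $K$ be large.
Suppose that a chain is immediately followed by consecutive steps with sum at least $K\sigma$ and $\sigma$-count at most $c_1K^\gamma$.
Then it can be extended within these steps so that its gain is multiplied by at least $c$.
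\end{lemma}

\begin{proof}
Let the $b_i$ be those of the given steps that are at least $\sigma$.
Let the $r_i$ be $\sigma$ plus the sums of the runs of shorter steps before, between, and after them.
Then $\sum_i(r_i/\sigma)^\gamma\le c_1K^\gamma+1$, and the sum $\tau$ of this list is at least $K\sigma$.

Add $Y=\tau/(c-1)$ to the last entry, so that the sum becomes $cY$.
If the new list were stable, Lemma~\ref{lem:stable} would give
$2c_1K^\gamma\le(c^\gamma-1)(Y/\sigma)^\gamma\le c_1K^\gamma+1$, which is false.
So $U(I)<cY$ for some nonempty $I$.
The last piece has sum at least $Y$, and each other piece has sum at least the corresponding $T_i+\sigma$.
Appending $I$ therefore multiplies the gain by at least $c^{2|I|-1}\ge c$.
\end{proof}

\subsection{Hidden barriers}

The next construction is due to Ye and Liu~\cite[Lemma~3.1]{YL}.
It turns a motion in one coordinate into a motion in another with little loss of speed.

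\begin{lemma}\label{lem:bend}
There are $a>0$ and a $1$-smooth convex function $\Psi:\RR^2\to[0,\infty)$, depending only on $c$, such that $\nabla\Psi\in[0,c]\times[0,1]$, $\partial_2\Psi(z)=0$ for $z_2\le0$, and the following holds.
For any finite sequence of steps with sum $T$, there is a point $z^0$ from which these gradient steps lead to $z^*=(c-1,1)$.
Moreover, $\nabla\Psi(z^*)=z^*$, and $\Psi(z^0-(u,0))=0$ for all $u\ge cT+a$.
\end{lemma}

\begin{proof}
Put $\delta=c-1$ and $\varrho=\sqrt{c^2+\delta^2}$.
On the circle with center $(0,-\delta)$ and radius $\varrho$, take the short arc from $(c,0)$ to $z^*$.
Let $\mathcal K$ be the convex hull of this arc and the origin, and put $\Psi(z)=\max_{g\in\mathcal K}(\ip gz-\frac12\|g\|^2)$.
Then $\nabla\Psi$ is the projection onto $\mathcal K$.
Since $[0,c]\times\{0\}\subset\mathcal K\subset[0,c]\times[0,1]$, the gradient has the stated properties.

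We construct the trajectory backwards in the coordinates $w=z+(0,\delta)$, beginning with $w=(\delta,c)$.
In this direction, both coordinates will be nondecreasing, and the slope $\varsigma=w_2/w_1$ will be nonincreasing.
Given a point $w'$ and the preceding step $s$, put $v=w'-(0,s\delta)$.

If $v_2/v_1\ge\delta/c$, let $w=v+s\varrho v/\|v\|$.
Then $w=w'+sg$ for the point $g=\varrho v/\|v\|-(0,\delta)$ of the arc.
As $w$ is parallel to $v$ and $\|w\|\ge\varrho$, the corresponding $z$ projects to $g$.
Bernoulli's inequality gives
\[
 \frac{w_1}{w_1'}=1+\frac{s\varrho}{\|v\|}\le\Bigl(1+\frac{s\delta}{v_2}\Bigr)^{\varrho/\delta}=\Bigl(\frac{\varsigma'}\varsigma\Bigr)^{\varrho/\delta}.
\]
As long as this case occurs, $\varsigma\in[\delta/c,c/\delta]$, and hence $w_2\le Q:=c(c/\delta)^{2\varrho/\delta}$.

If $v_2/v_1<\delta/c$, let $w=v+s(c,\delta)=w'+s(c,0)$.
Then $w_2\ge c$ and $w_2/w_1<\delta/c$, so $w-(c,\delta)$ lies in the cone generated by $(c,\delta)$ and $(0,-1)$.
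These vectors are normal to $\mathcal K$ at $(c,0)$, so $z$ projects to $(c,0)$.
All earlier steps fall into this case as well, and $w_2$ stays constant.

Thus $z^0_1\le\delta+cT$ and $0\le z^0_2\le Q$.
Since $\Psi(z)=0$ when $z_2\ge0$ and $z_1\le-z_2/\delta$, we may take $a=\delta+Q/\delta$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $K$ be a sufficiently large integer, $\sigma\ge K$, $v>0$, and $\Lambda=K^{7/2}v$.
Let $k_0<\dots<k_d$, $1\le d<K^2$, be a chain whose gain $\Gamma$ is at least that of each initial segment.
Then there is a $3$-smooth convex function $\Phi\ge0$ of $d+2+K$ variables, not depending on the steps after $k_d$, whose iterates $z_k$ from the origin have the following properties.
\begin{enumerate}
\item[(a)] $\Phi$ vanishes at a point of norm at most $(t_{k_0}+1)\Lambda/\Gamma$.
\item[(b)] For $k\le k_d$ and $s\ge0$, we have $\|\nabla\Phi(z_k-s\nabla\Phi(z_k))\|\le\Lambda$.
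For $k\le k_0$, we have $\|\nabla\Phi(z_k)\|\le\Lambda/\Gamma$.
\item[(c)] Suppose that $\Phi$ is a direct summand of $f$ and that~\eqref{eq:D} holds.
If $k>k_d$, $t_k-t_{k_d+1}<K\sigma$, and $s_k\ge2\sigma$, then $G_k\ge v^2s_k/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b_i=s_{k_i}$, $k_{-1}=-1$, and $T_0=t_{k_0}$.
Let $\Gamma_i$ be the gain of $k_0,\dots,k_i$, and put
\[
 W=2K^2\sigma v,\qquad \nu_i=\frac{cW\Gamma_i}{\Gamma b_i}.
\]
Then $\nu_i\le4K^2v$, $\nu_0\le4K^2v/\Gamma$, and, since $\sigma$ is large,
\begin{equation}\label{eq:nu}
 \nu_i(cT_i+a)\le\nu_{i-1}b_{i-1}/c\le\nu_{i-1}(b_{i-1}-1)\qquad(1\le i\le d).
\end{equation}
Let $z^{0,i}$ be given by Lemma~\ref{lem:bend} for the steps strictly between $k_{i-1}$ and $k_i$.
Put $\bar u_0=0$ and $\bar u_{i+1}=\nu_i(z^{0,i}_2-1+b_i)$.
Let $H$ satisfy $H(0)=0$ and $H'(x)=\min\{x_+/(K+1),1\}$.
In the variables $u_0,\dots,u_{d+1},w_1,\dots,w_K$, define
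\begin{align*}
 \Phi_i&=\nu_i^2\,\Psi\Bigl(z^{0,i}+\frac{(u_i-\bar u_i,\,-u_{i+1})}{\nu_i}\Bigr)\qquad(0\le i\le d),\\
 \Phi_{d+1}&=v^2H\Bigl(\frac{u_{d+1}-\bar u_{d+1}+W-\sum_lw_l}v\Bigr),\\
 \Phi&=\sum_{i=0}^{d+1}\Phi_i+\frac12\sum_{l=1}^K(w_l-l\sigma v)_+^2 .
\end{align*}
Each $\Phi_i$ is $1$-smooth, and those with indices of equal parity involve disjoint variables.
Thus $\Phi$ is $3$-smooth.

We claim that $\Phi_i$ vanishes at the iterates $k\le k_{i-1}$, and that for $i\le d$ its argument follows the trajectory of Lemma~\ref{lem:bend} at the iterates $k_{i-1}<k\le k_i$.
We argue by induction on $k$.
Up to the iterate $k_{i-1}$, the variable $u_i$ is moved only by $\Phi_{i-1}$, and it increases to $\bar u_i-\nu_{i-1}b_{i-1}$.
The later variables stay at zero.
By~\eqref{eq:nu} and Lemma~\ref{lem:bend}, $\Phi_i$ and its gradient vanish there; for $i=d+1$, use $\nu_db_d\ge W$.
The step $b_{i-1}$ brings $u_i$ to $\bar u_i$.
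From then until $k_i$, the second argument of $\Psi$ in $\Phi_{i-1}$ is at most
\[
 1-b_{i-1}+c\nu_iT_i/\nu_{i-1}\le0 .
\]
So $\Phi_{i-1}$ does not move $u_i$ during this period, and the claim follows.

All terms of $\Phi$ vanish when $u_0=-\nu_0(cT_0+a)$ and the other variables are zero.
This gives (a).
For $k\le k_d$, we have $w=0$ on the whole search ray.
There the partial derivatives in $u_i$ are at most $8K^2v$ in absolute value, and those in $w_l$ at most $v$.
For $k\le k_0$, only $\Phi_0$ contributes to the gradient.
This gives (b).

Finally, let $k>k_d$ and $t=t_k-t_{k_d+1}<K\sigma$.
The term $\Phi_d$ can only increase $u_{d+1}$, so $u_{d+1}\ge\bar u_{d+1}-vt$.
Also $w_l\le vt$.
The argument of $H$ is therefore at least $2K^2\sigma-(K+1)K\sigma\ge K+1$, and $H'=1$ throughout this period.
Consequently, $w_l=vt$ whenever $l\sigma\ge t$.
For $l=\lfloor t/\sigma\rfloor+1$, the term $\frac12(w_l-l\sigma v)_+^2$ vanishes at $z_k$ and is at least $v^2s_k^2/8$ at $z_{k+1}$.
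Lemma~\ref{lem:D}(iii) gives (c).
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:lower}
Let $\eta^*,\varepsilon\in(0,1)$ and $p'>p$.
For every sufficiently large $N$, there is a dimension $n$ with the following property.
For every admissible deterministic rule, there are an $L$-smooth convex function $f$ with $\|x_0-x^\star\|\le R$ and a sequence of reports such that
\[
 f(x_N)-f^\star\ge\frac{LR^2}{N^{p'}} .
\]
\end{theorem}

\begin{proof}
Choose $c$ close to $1$ and an integer $M\ge100$ such that
\[
 \gamma>\frac12,\qquad \frac{2M}{(1+\gamma)M-12}<p'.
\]
Let $K$ be the least integer with
\begin{equation}\label{eq:K}
 K^{(1+\gamma)M-12}>N .
\end{equation}
Put $m=K^M$ and $J=1+\lceil7\log m/\log c\rceil=O(\log K)$.
Then $N\le m^2$.
We take $L=3$, $R^2=m^5$, and $n=m^4$.
By~\eqref{eq:slow}, it suffices to find a direct sum containing $V$, together with reports, for which $t_N<m^2/2$.

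\smallskip
\emph{Step 1: construction.}
We run the rule while maintaining a \emph{current function}, which is initially $V$.
At each iteration we report the exact data of the current function, and we write $\hat G_k=\|\hat g_k\|^2$.
We stop at the first index $N'$ with $N'=N$ or $t_{N'}\ge m^2/2$.

The following is done separately for each scale $\sigma\in\{K^{11},K^{12},\dots,K^M\}$.
Group the steps into consecutive \emph{units}, closing a unit as soon as its sum reaches $K\sigma$.
Group the units into consecutive \emph{rounds} of $J$ units.
A round \emph{fires} at the first step $k$, if any, such that
\begin{itemize}
\item its steps up to and including $s_k$ have sum at most $K^2\sigma$, and
\item it contains a chain that ends at $k$ and has gain at least $m^7$.
\end{itemize}
Such a chain satisfies the assumptions of Lemma~\ref{lem:barrier}.
Let $\bar G$ be the minimum of $m^4$ and of the $\hat G_i$ over the indices $i\le k$ of the round.
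Apply the lemma with $v^2=K^3\bar G/\sigma$, so that
\[
 \Lambda^2=K^{10}\bar G/\sigma\le\bar G/K .
\]
Add $\Phi$ to the current function in unused variables.
Give these variables the values that the steps $s_0,\dots,s_k$ produce from the origin.

Let $f$ be the final function.
At most $Mm^2$ summands are added, so the dimension suffices.
By Lemma~\ref{lem:barrier}(a), each of them vanishes within distance $m^{-2}$ of the origin.
Hence $f$ has a minimizer of norm at most $R$, and $f(0)-f^\star\le m^3$.

\smallskip
\emph{Step 2: the reports are valid for $f$.}
Fix $k<N'$.
The report at $x_k$ omits exactly the summands that are added later.
By Lemma~\ref{lem:barrier}(b), both $\|g_k-\hat g_k\|^2$ and $\sup_s|\phi_k(s)-\hat\phi_k(s)|$ are bounded by the sum of $\Lambda\|\nabla\Phi(z_k)\|$ over these summands.

A summand with $k\le k_0$ contributes at most $\Lambda^2/m^7\le m^{-3}$.
At each scale, at most one summand has $k_0<k\le k_d$, and it contributes at most $\Lambda^2\le\hat G_k/K$.
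Since $\hat G_k\ge m/2$ by~\eqref{eq:slow}, the total is at most $(M+1)\hat G_k/K\le\varepsilon^2\hat G_k$.
Thus $\hat G_k\le G_k\le2\hat G_k$, and the reports are valid.

We have therefore constructed a run of the rule on $f$.
By admissibility, it satisfies~\eqref{eq:D}.
In particular, $\hat G_k\le2L(f(0)-f^\star)<m^4$, so each $\bar G$ equals some $\hat G_i$ from its round.

\smallskip
\emph{Step 3: the barriers force short steps.}
Suppose that a round of scale $\sigma$ fires at $k_d$, and that a step $s_k$ is as in Lemma~\ref{lem:barrier}(c).
Let $i$ be an index of the round with $i\le k_d$ and $\hat G_i=\bar G$.
Then $t_{k+1}-t_i\le K^2\sigma+K\sigma+s_k\le K^2s_k$.
Lemmas~\ref{lem:barrier}(c) and~\ref{lem:D}(i) give
\[
 \frac{K^3\bar G}4\le\frac{v^2s_k}8\le G_k\le\frac{2K^2\bar G}{(\eta^*)^2},
\]
which is impossible for large $K$.
So all steps that start less than $K\sigma$ after the end of a firing step are shorter than $2\sigma$.

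\smallskip
\emph{Step 4: counting at one scale.}
Call a round \emph{regular} if its sum is at most $K^2\sigma$ and the next round is complete.
We claim that a regular round and its successor together have $\sigma$-count at least $c_1K^\gamma$.
If the round fires, Step~3 gives a count of at least $K/2$, which suffices.

Suppose that the round does not fire and that its count is below $c_1K^\gamma$.
Its first unit contains a step of size at least $\sigma$, since otherwise the count would be at least $K$.
Start a chain there.
Apply Lemma~\ref{lem:gain} to the steps from the end of the chain to the end of the second unit, then to the end of the third, and so on.
We obtain a chain of gain at least $c^{J-1}\ge m^7$ inside the round.
So the round fires after all, and the claim is proved.

Let $\cN(\sigma)$ be the $\sigma$-count of all $N'$ steps.
Each unit has $K\sigma$-count at most $2$, so there are at least $\cN(K\sigma)/(2J)-1$ complete rounds.
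At most $\cN(K^2\sigma)$ rounds have sum above $K^2\sigma$.
Hence
\begin{equation}\label{eq:rec}
 \cN(\sigma)\ge\frac{c_1K^\gamma}2\Bigl(\frac{\cN(K\sigma)}{2J}-2-\cN(K^2\sigma)\Bigr).
\end{equation}

\smallskip
\emph{Step 5: counting at all scales.}
Suppose that $t_{N'}\ge m^2/2$.
Lemma~\ref{lem:top} gives $t_{N'}\le m^2$ and
\[
 \cN(Km)\ge\frac m{4K},\qquad \cN(K^2m)\le\frac m{K^2}.
\]
If $\cN(K\sigma)\ge\max\{K,\sqrt K\,\cN(K^2\sigma)\}$, then~\eqref{eq:rec} yields
\[
 \cN(\sigma)\ge\frac{c_1K^\gamma}{8J}\,\cN(K\sigma)\ge\sqrt K\,\cN(K\sigma).
\]
The hypothesis holds for $\sigma=m$, and therefore successively for all our scales.
We conclude that
\[
 N\ge\cN(K^{11})\ge\frac{K^{M-1}}4\Bigl(\frac{c_1K^\gamma}{8J}\Bigr)^{M-10}\ge K^{(1+\gamma)M-12},
\]
contrary to~\eqref{eq:K}.
Thus $N'=N$ and $t_N<m^2/2$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that time step control accelerates the Lagrange multiplier method while the multiplier stays arbitrarily close to its exact value.
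For deterministic rules with a fixed small relative accuracy, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the optimal exponent as $p=1.1195\ldots$
It lies strictly between the classical exponent $1$ and the silver exponent, and Theorem~\ref{thm:random} shows that determinism is needed for the lower bound.

Some questions are left open.
Theorem~\ref{thm:lower} determines the exponent, but allows a factor $N^{o(1)}$ between the two bounds.
It does not cover deterministic rules that rely on exact data; for these, our results place the optimal exponent in $[p,4/3]$, and for randomized rules in $[1.121,4/3]$.
Finally, Algorithm~\ref{alg} needs an upper bound on $L$, and we have neither optimized its constants nor examined its practical performance.

\end{document}
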